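# THE BIT COMPLEXITY OF FEDERATED GLOBAL OPTIMIZATION: EXACT RATES AND A SHARP DISSIMILARITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning minimizes the average of $K$ losses held by different clients. The main theorem behind BlackBoxFL states that an idealized search, which exchanges exact loss values, converges almost surely to the global optimum. It gives no rate. We determine how many bits global optimization on $[0,1]^d$ requires, under a weaker hypothesis: the losses need only be continuous, provided that their deviations from the average are smooth with constant $\delta$.

With $K_\varepsilon=\min\{K,(\delta/\varepsilon)^2\}$, expected error $\varepsilon$ costs $(\delta/\varepsilon)^{d/2}$ bits, multiplied by $K_\varepsilon^{1-d/4}$ for $d\le3$, by $\log K_\varepsilon$ for $d=4$, and by $1$ for $d\ge5$. In each dimension this order is exact over all interactive randomized protocols. If the average loss also has quadratic growth $\mu$, there is a sharp threshold. For $\delta<2\mu$, averaging the results of client-side searches reaches the global optimum at a linear rate, with $\widetilde O(Kd)$ bits. For $\delta>2\mu$, every protocol needs $2^{\Omega(d)}$ bits.

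## 1 INTRODUCTION

In federated learning, data stay with the clients and communication is the scarce resource. Most guarantees for nonconvex losses concern stationary points. Anonymous (2027) aims instead at the global optimum. Corollary 4.5 of that paper shows that randomized blockwise refinement with Lipschitz pruning converges almost surely when each loss and its gradient are Lipschitz. The method requires exact real values from every client. Even under local quadratic growth, the paper's bound on the number of surviving cells is exponential in $d$.

Two lines of work surround this result. *Black-box global optimization* counts function evaluations (Munos, 2011; Bachoc et al., 2021; Zhao, 2026) or, in its federated form, studies regret with infrequent communication (Li et al., 2024). *Bit complexity* has been studied mainly for convex objectives (Tsitsiklis & Luo, 1987; Alistarh & Korhonen, 2020). The closest work we know is Sharifnassab et al. (2021), who determine the error of one-shot global minimization for sampled Lipschitz losses up to polylogarithmic factors. Their lower bound does not cover interaction.

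Our protocols borrow multilevel sampling from Heinrich & Sindambiwe (1999), elimination with increasing precision from Even-Dar et al. (2002), and modular rounding from Davies et al. (2021). The second protocol is a damped form of DANE (Shamir et al., 2014). The analyses of DANE-type methods known to us need convexity to reach a global optimum; see Jiang et al. (2024). Our lower bounds use the cut-and-paste method of Bar-Yossef et al. (2004). They extend the distributed data-processing approach of Braverman et al. (2016) to slightly dependent inputs.

**Main contributions.** Theorem 4.2 replaces asymptotic convergence with exact losses by an explicit bit bound under weaker assumptions. Almost sure convergence follows as Corollary 4.3. Theorem 5.2 shows that the bound has the exact order for every $d$ and every $K\ge2$, including the logarithm at $d=4$. Theorems 4.4 and 5.3 locate the transition from polynomial to exponential communication at $\delta=2\mu$. None of the bounds depends on the smoothness of the objective itself, which may be arbitrarily expensive to search.

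## 2 PROBLEM FORMULATION

**Federated objective.** Client $k\in\{1,\dots,K\}$, $K\ge2$, holds a continuous loss $f_k$ on $\mathcal C=[0,1]^d$. Let $f=\frac1K\sum_kf_k$ and $f^*=\min_{\mathcal C}f$. Vector norms are Euclidean.

**Assumption 2.1** (Smooth dissimilarity). *Each $h_k:=f_k-f$ is differentiable, $\|\nabla h_k\|\le\delta$, and $\nabla h_k$ is $\delta$-Lipschitz.*

Anonymous (2027) assumes that each $f_k$ is $L_0$-Lipschitz with $L_1$-Lipschitz gradient. This implies Assumption 2.1 with $\delta=2\max\{L_0,L_1\}$. The next assumption is used only in Theorems 4.4 and 5.3.

**Assumption 2.2** (Quadratic growth). *There is $x^*\in\mathcal C$ with $f(x^*)=f^*$ and $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\mathcal C$.*

**Communication measure.** The parties know the constants and share random bits. The server has no data, and a broadcast is charged once, as in Anonymous (2027). Relaying every message at most doubles the cost, so we let all clients see all messages. Local computation is free. The cost of a protocol is its worst-case number of bits.

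Client 1, the *leader*, outputs $\hat x$. The *error* is $\mathbb Ef(\hat x)-f^*$. If $f$ is $L_0$-Lipschitz, publishing the output costs $O(d\log(2+dL_0/\varepsilon))$ more bits and adds $\varepsilon$ to the error.

**Notation.** We write $\lesssim$ and $\asymp$ for bounds up to absolute constants, and $\|\cdot\|_p$ for the $L^p$ norm. A *level-$j$ cell* is a closed dyadic cube of side $2^{-j}$. With $K_\varepsilon=\min\{K,(\delta/\varepsilon)^2\}$, put
$$
\Psi=\Big(\frac\delta\varepsilon\Big)^{d/2}\times
\begin{cases}K_\varepsilon^{1-d/4},&d\le3,\\ \log K_\varepsilon,&d=4,\\ 1,&d\ge5.\end{cases}
$$

## 3 THE PROTOCOLS

**Sending a difference.** Subtracting constants, assume $f_k(0)=0$. Let $g_k=f_k-f_1$, with average $g=f-f_1$. The $g_k$ are smooth, but each involves two clients.

Let $\ell$ be a finite linear combination of point evaluations with $|\ell(g_k)|\le A$ for all $k$. Given a step $s$, client $k$ rounds $\ell(f_k)/s$ without bias to a neighboring integer and sends its residue modulo $2\lceil A/s\rceil+3$. That integer is within $A/s+1$ of $\ell(f_1)/s$, so the leader recovers it. This gives an unbiased estimate of $\ell(g_k)$ with error at most $s$.

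A *probe* takes $s=A$ and a uniformly random $k$. It costs three bits and gives an unbiased estimate of $\ell(g)$ bounded by $2A$.

**Estimating to accuracy $\sigma\le A$.** Put $q=(A/\sigma)^2$. The average of $\lceil q\rceil$ probes has $L^p$ error $O_p(\sigma)$. This remains true if $\ell$ is redrawn at random for each probe and the target is $\mathbb E\ell(g)$. For fixed $\ell$, one can instead hear all clients with $s=\sigma\sqrt K$, which gives $L^2$ error at most $\sigma$. The cheaper option costs $O(b(q))$ bits, where
$$b(q)=\min\{q,\;K\log(2+q/K)\}.$$

Sometimes $\ell$ depends on a point $x$ that only the leader knows, inside a public cell of side $l$. The target will then be $O(A/l)$-Lipschitz in $x$. The leader first announces $x$ to within $l\sigma/A$, using $O(d\log(2dq))$ bits. This multiplies the cost by at most a polynomial in $d$, and we do it without further mention.

**Multilevel decomposition.** Scale the losses so that $\delta=\frac12$. Then $g_k$ and $\nabla g_k$ are 1-Lipschitz. Let $I_j$ be multilinear interpolation on the level-$j$ grid, with hat functions $\phi_{j,v}$. Set $I_{-1}=0$ and $A_j=d4^{-j}$.

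The value $I_jg_k(x)$ is the mean of $g_k$ at an unbiased rounding of $x$ to the grid. Taylor's formula therefore gives $|g_k-I_jg_k|\le A_j/8$. Subtracting a tangent plane shows that this residual is $O(2^jA_j)$-Lipschitz on each level-$j$ cell. Moreover,
$$I_sg=\sum_{j\le s}\sum_vc_{j,v}\phi_{j,v},\qquad c_{j,v}=g(v)-I_{j-1}g(v),$$
and the corresponding coefficients of each $g_k$ are bounded by $A_j$.

Let $J$ be the least integer with $A_J\le\varepsilon$. Let $\Lambda=\min\{J,\lceil\log_{16}K\rceil\}$ for $d\le4$, and $\Lambda=0$ otherwise. Put
$$a=J-\Lambda,\qquad\sigma_j=\frac{A_J\,2^{-|j-a|/8}}{d\,2^d},\qquad s_0=\begin{cases}a,&d=4,\\J,&d\ne4.\end{cases}$$

> **Algorithm 1** Multilevel tournament
> 1. Estimate every $c_{j,v}$ with $j\le s_0$ to accuracy $\sigma_j$. Let $\hat P_s$ be the resulting estimate of $I_sg$.
> 2. Choose a winner in each level-$s_0$ cell. For $d\neq4$, take a minimizer of $f_1+\hat P_J$. For $d=4$, apply Lemma 4.1 to $(f_1+\hat P_a)+(g-I_ag)$.
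> 3. For $s=s_0-1,\dots,0$ and each level-$s$ cell, estimate $g-I_sg$ afresh, to accuracy $\sigma_s$, at the winners of its $2^d$ children. Add $f_1+\hat P_s$. The point with the least result wins.
> 4. Output the winner of $\mathcal C$.

The second protocol is for $\delta<2\mu$. Like the implemented BlackBoxFL, it averages candidates that the clients find on their own. Put $\gamma=\min\{\frac12,1-\frac\delta{2\mu}\}$.

> **Algorithm 2** Damped averaging of client searches
>
> Start at $c=0$ and repeat $T$ times:
> 1. The clients exchange rounded finite differences at $c$. Client $k$ obtains $p_k\approx\nabla h_k(c)$.
> 2. Client $k$ sends a rounded global minimizer $y_k$ of $f_k(y)-\langle p_k,y\rangle+\frac\delta4\|y-c\|^2$ over $\mathcal C$.
> 3. Set $c\leftarrow(1-\gamma)c+\frac\gamma K\sum_ky_k$.
>
> Run step 1 once more. The leader outputs a minimizer of $f_1(y)-\langle p_1,y\rangle+\delta\|y-c\|^2$.

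## 4 GLOBAL OPTIMIZATION GUARANTEES

For $d\ne4$, the costs of the tournament's levels decay geometrically away from level $a$. For $d=4$, the $\Lambda$ finest levels are equally expensive. The next lemma lets them share samples without accumulating their selection errors.

**Lemma 4.1** (Search in dimension four). *Let $G$ be the average of functions $G_k$ on $[0,1]^4$ that can be probed. Suppose their values, gradients and gradient Lipschitz constants are $O(1)$. Let the leader know a continuous function $\varphi$. For every integer $\Lambda\ge1$, $O(\Lambda16^\Lambda)$ bits suffice to minimize $\varphi+G$ with error $O(4^{-\Lambda})$.*

**Theorem 4.2** (Global optimization with finitely many bits). *Under Assumption 2.1, for $0<\varepsilon\le\delta/2$, Algorithm 1 run at accuracy $\varepsilon/C$ has error at most $\varepsilon$ and uses at most $(Cd)^{d/2}\Psi$ bits. Here $C$ is an absolute constant.*

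The proofs are in Appendices A and B.

**Corollary 4.3** (Almost sure global convergence). *Apply Theorem 4.2 with $\varepsilon=\delta2^{-j}$, $j=1,2,\dots$. The outputs satisfy $f(\hat x_j)\to f^*$ almost surely, and they converge to the minimizer if it is unique. For $d\ge5$, the error after $B$ bits is $O(\delta dB^{-2/d})$, uniformly in $K$.*

Indeed, the nonnegative gaps have summable expectations, so they tend to zero almost surely. Compactness gives convergence of the points. The costs form a geometric series, which gives the rate once the first run has ended.

**Theorem 4.4** (Polynomial communication below the threshold). *Under Assumptions 2.1 and 2.2 with $\delta<2\mu$, and for $0<\varepsilon\le\delta/2$, Algorithm 2 with $T=\lceil\gamma^{-2}\ln(4d\delta/\varepsilon)\rceil$ always returns a point with $f(\hat x)-f^*\le\varepsilon$. It uses*
$$O\Big(\frac{Kd}{\gamma^2}\log^2\frac{d\delta}{\gamma\varepsilon}\Big)\ \text{bits}.$$

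The proof is in Appendix C. No convexity is needed, even locally, and $f$ may have exponentially many local minima.

## 5 COMMUNICATION EFFICIENCY

We now show that both guarantees are sharp. We use one published lower bound.

**Unique disjointness** (Gronemeier, 2009; Jayram, 2009). *Suppose $p\ge2$ players hold subsets of $[n]$ that are either pairwise disjoint, or pairwise disjoint apart from one element common to all. Distinguishing the two cases with error probability at most $1/3$ requires $\Omega(n/p)$ bits, even when all messages are public.*

For $d\le4$ we must hide a good cell among $n$ noisy ones. With independent inputs, the largest fluctuation is of order $\sqrt{\log n}$ standard deviations, which would cost a logarithm in the bound. We therefore condition large fluctuations away and control the dependence this creates.

**The planted-cell problem.** Let $P$ be uniform on a finite set $\Xi$, and let $z$ be a random index. Let $u_z:\Xi\to[-U,U]$ have $P$-mean zero, with $U\le\frac12$. Suppose that, for some $\beta\le1$ and every law $\nu$ on $\Xi$,
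$$\mathbb E_z(\mathbb E_\nu u_z)^2\le\beta\,\mathrm{KL}(\nu\|P).\tag{1}$$
For $\theta\in[0,1]$, let $Q_{\theta,z}$ be the law of $m$ independent draws from $(1+\theta u_z)P$, conditioned on an event of probability at least $1-\eta^2$. For $\theta=0$, this event must not depend on $z$.

There are two groups of $m$ players and $n$ independently generated cells. In a cell with state $(\theta,\theta',z)$, the groups receive independent samples of $Q_{\theta,z}$ and $Q_{\theta',z}$, one entry per player. In an *ordinary* cell, $(\theta,\theta')$ is $(0,0)$, $(V,0)$ or $(0,V)$ with equal probability, where $V$ is uniform on $[0,1]$. One uniformly random cell is *planted* and has $(\theta,\theta')=(1,1)$. Each cell has its own independent $z$.

**Lemma 5.1** (Finding the planted cell). *There is an absolute $c>0$ such that, if $n\ge1/c$ and $(1+mU^2)^2\eta\le c$, every protocol whose transcript names the planted cell with probability at least $\frac12$ uses at least $cn/\beta$ bits.*

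**Theorem 5.2** (Optimality of the rate). *There is an absolute $c>0$ such that, for $0<\varepsilon\le c\delta$, every protocol with error at most $\varepsilon$ under Assumption 2.1 uses at least $(cd)^{d/2}\Psi$ bits. This holds even if all $f_k$ and $\nabla f_k$ are $\delta/2$-Lipschitz.*

Thus the rate is also exact under the original assumptions of Anonymous (2027), for fixed $L_0$ and $L_1$.

**Theorem 5.3** (Exponential communication above the threshold). *Fix a ratio $\delta/\mu>2$. There are $c,d_0>0$ such that, for all $d\ge d_0$ and $K\ge2$, every protocol with error at most $\delta/400$ under Assumptions 2.1 and 2.2 uses at least $2^{cd}$ bits.*

The proofs are in Appendices D–F.

## 6 CONCLUSION AND LIMITATIONS

The communication needed for federated global optimization is governed by how much the clients differ. We determined its order without a growth condition, and located the transition from polynomial to exponential cost under quadratic growth.

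The upper bounds concern Algorithms 1 and 2, and do not certify the implemented BlackBoxFL. Local searches may take exponential time even for Lipschitz losses. We assume exact local evaluations, ideal shared randomness and broadcasts charged once. Assumption 2.2 is global, unlike the local growth condition of Anonymous (2027). The case $\delta=2\mu$ remains open.

## A LEMMA 4.1 PROOF

We may assume that $\Lambda$ exceeds a large constant.

*Step 1 (smoothing).* Extend each $G_k$ across each face, one coordinate at a time, by $G_k(-t)=4G_k(t/2)-3G_k(t)$. Here $t$ is the inward distance from the face. Values and gradients match at the face. The extension to $[-1,2]^4$ therefore keeps its $O(1)$ bounds, and it can still be probed.

Let $\rho$ be a smooth radial probability density supported in the ball of radius $\frac14$. Put
$$\rho_j(x)=16^j\rho(2^jx),\qquad S_j=G*\rho_j,\qquad T_j=G-S_j.$$
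For $Y\sim\rho_j$,
$$T_j(x)=\mathbb E\big[G(x)-\tfrac12G(x+Y)-\tfrac12G(x-Y)\big].$$
Thus $T_j$ can be probed with $A\asymp4^{-j}$, and it is $O(2^{-j})$-Lipschitz.

By Newton's theorem, the radial mean-zero function $\rho_0-\rho_{-1}$ is the Laplacian of a smooth $\kappa$ supported in the ball of radius $\frac12$. Hence
$$S_t-S_s=G*\Delta\kappa_{s,t},\qquad \kappa_{s,t}(x)=\sum_{s<j\le t}4^j\kappa(2^jx).$$

*Step 2 (shared samples).* Let $\alpha\le4^{-\Lambda}$, and let $Q$ be a cell of level at most $\Lambda$, with concentric double $2Q$. A *batch of accuracy $\alpha$ on $Q$* consists of $n=\lceil\Lambda|2Q|/\alpha^2\rceil$ independent uniform points $y_i\in2Q$. At each point we take one probe $B_i$ of the central-difference Laplacian $\Delta_hG(y_i)$. These probes are $O(1)$, uniformly in $h$. For $x\in Q$ and $\mathrm{level}(Q)\le s<t\le\Lambda$, define
$$D_{s,t}(x)=\frac{|2Q|}n\sum_iB_i\,\kappa_{s,t}(x-y_i),\qquad e_{s,t}=D_{s,t}-(S_t-S_s).$$
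We claim that, for every level-$t$ cell $Q'\subset Q$ and $2\le p\le\Lambda$,
$$\big\|\sup\nolimits_{Q'}|e_{s,t}|\big\|_p\lesssim\alpha\sqrt{p(t-s)/\Lambda}.\tag{2}$$

The fundamental theorem of calculus, applied in each coordinate, gives
$$\sup\nolimits_{Q'}|e|\le\sum_{\iota\in\{0,1\}^4}2^{-t|\iota|}\operatorname{avg}_{Q'}|\partial^\iota e|.\tag{3}$$
Each kernel $2^{-t|\iota|}\partial^\iota\kappa_{s,t}$ is dominated by $C\sum_{s<j\le t}4^j\mathbf 1\{\|x\|\le2^{-j}\}$. Its supremum is $O(4^t)$ and its squared integral is $O(t-s)$. The corresponding independent sum therefore has variance $O(\alpha^2(t-s)/\Lambda)$ and summands $O(\alpha/\Lambda)$. By Bernstein's inequality, its centered $L^p$ norm is
$$O\big(\alpha\sqrt{p(t-s)/\Lambda}+p\alpha/\Lambda\big).$$
The bias $G*(\Delta_h-\Delta)\kappa_{s,t}$ and its derivatives tend to zero with $h$, uniformly over admissible $G$. Fix $h$ so that these terms are at most $\alpha/\Lambda$. Minkowski's inequality in (3) now gives (2).

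Similarly, $16^\Lambda$ probes of $G$ at uniform points of $2\mathcal C$, weighted by $\rho$, estimate $S_0$ with expected uniform error $O(4^{-\Lambda})$. Add this estimate to $\varphi$. It remains to minimize $\varphi+T_0$.

*Step 3 (knockouts).* Suppose each of $2^j$ candidates has a value that is known except for one term, which can be probed with bound $A\ge\tau$. In round $i=1,2,\dots$, pair the survivors, estimate their values afresh to accuracy $\tau2^{-i/4}$, and announce the apparently better one in each pair.

This *knockout at accuracy $\tau$* costs $O(2^jA^2/\tau^2)$ bits. Summing errors along the bracket of any fixed candidate shows that the winner's excess over it has $L^{32}$ norm $O(\tau)$. Here and below, excess means the positive part of the difference in value.

*Step 4 (recursive search).* A call of depth $r$ receives a level-$s$ cell $Q$, one candidate in each level-$t$ subcell, a known function $\varphi$, and a batch of accuracy $\alpha$ on a cell containing $Q$. It returns one of its candidates, aiming to minimize $H=\varphi+T_s$. Put $\tau=\alpha2^{-r/4}$ and $R=\lfloor\frac23\log_2\Lambda\rfloor$.

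If $r=R$, run a knockout at accuracy $\tau$ on the values of $\varphi+D_{s,t}+T_t$. Otherwise let $m=\lfloor(s+t)/2\rfloor$ and $\varphi'=\varphi+D_{s,m}$, and proceed as follows. All subcalls have depth $r+1$.

1. In each level-$m$ subcell $Q'$, call the search with $\varphi'$ and the same batch. Call the result $u(Q')$.
2. Score each $u(Q')$ by $\varphi'$ plus a fresh estimate of $T_m$ to accuracy $\tau$. Publicly *flag* the fraction $4^{-r}$ of subcells with the lowest scores.
3. In each flagged subcell, repeat the call of item 1 with a new batch of accuracy $\alpha/16$ on that subcell.
4. Call the search on $Q$ with $\varphi$ and the original batch. Its level-$m$ candidates come from item 3 in flagged subcells and from item 1 elsewhere.
5. Choose a uniformly random flagged subcell $Q^\circ$. Return the winner of a knockout for $H$, at accuracy $\tau$, between $u(Q^\circ)$ and the result of item 4.

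The initial call has $(s,t,r)=(0,\Lambda,0)$ and $\alpha=4^{-\Lambda}$. Its candidates minimize $\varphi+D_{0,\Lambda}$ in their cells. By (2) and $|T_\Lambda|\lesssim\alpha$, each is within $O(\alpha)$ of its cell's optimum in expectation. At depth $r$ we have $t-s\asymp\Lambda2^{-r}\gtrsim\Lambda^{1/3}$, so the number of flagged cells is a positive integer.

*Step 5 (error).* We find numbers $E_r$ such that the output's excess over the candidate of any fixed level-$t$ cell has $L^{32}$ norm at most $E_r\alpha$. The inputs of a call may depend on its batch. This is harmless, because (2) bounds suprema over fixed cells and all other probes are fresh.

At depth $R$, apply (2) with $p=t-s\ge32$ to all $16^{t-s}$ subcells. This gives
$$\big\|\sup\nolimits_Q|e_{s,t}|\big\|_{32}\lesssim\alpha(t-s)/\sqrt\Lambda\lesssim\alpha2^{-R/4}.$$
With Step 3, we get $E_R\lesssim2^{-R/4}$.

For $r<R$, let $N(Q')$ be $\sup_{Q'}|e_{s,m}|$ plus the absolute error of the fresh estimate in item 2. Then $\|N(Q')\|_{32}\lesssim\tau$. Both the score error and $|\varphi'+T_m-H|$ on $Q'$ are at most $N(Q')$. Since $Q^\circ$ is uniform on a fraction $4^{-r}$ of the subcells,
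$$\|N(Q^\circ)\|_{32}\lesssim4^{r/32}\tau=\alpha2^{-3r/16}.$$

Let $Q^*$ be the level-$m$ ancestor of the fixed cell. Let $Z_1$ and $Z_3$ be the excesses of the calls in $Q^*$ in items 1 and 3, with $Z_3=0$ if $Q^*$ is not flagged. Let $Z_4$ be the excess in item 4 over the candidate of $Q^*$.

- If $Q^*$ is not flagged, then $Q^\circ$ has no larger score. So $u(Q^\circ)$ has excess at most $Z_1+3N(Q^*)+N(Q^\circ)$.
- If $Q^*$ is flagged, the result of item 4 has excess at most $Z_3+Z_4+2N(Q^*)$.

Only $\max\{Z_1,Z_4\}$ enters the final bound, and its norm is at most $2^{1/32}E_{r+1}\alpha$. Conditioning on the past before the new batch gives $\|Z_3\|_{32}\le E_{r+1}\alpha/16$. Hence we may take
$$E_r=\big(2^{1/32}+\tfrac1{16}\big)E_{r+1}+C2^{-3r/16}\le2^{1/8}E_{r+1}+C2^{-3r/16}.$$
Thus $E_0\lesssim1$. Fixing a cell that contains a minimizer proves the error bound.

*Step 6 (cost).* Let $c_r|Q|/\alpha^2$ bound the cost of a depth-$r$ call, excluding the batch it receives. Then $c_R\lesssim2^{R/2}$ and
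$$c_r\le(2+256\cdot4^{-r})c_{r+1}+C2^{r/2}+C4^{-r}\Lambda.$$
The three terms account for subcalls, fresh estimates with announcements, and new batches. Since $\prod_r(1+128\cdot4^{-r})<\infty$, we get $c_0\lesssim2^{3R/2}+\Lambda\lesssim\Lambda$. The initial batch also costs $O(\Lambda16^\Lambda)$. □

## B THEOREM 4.2 PROOF

*Error.* Fix nested cells $Q_s$ that contain a global minimizer. For $j\le s$, at most $2^d$ level-$j$ hat functions are nonzero on $Q_s$. Each oscillates there by at most $d2^{j-s}$. Therefore
$$\mathbb E\operatorname{osc}_{Q_s}(\hat P_s-I_sg)\lesssim d2^d\sum_{j\le s}2^{j-s}\sigma_j.$$
The winner of $Q_s$ is worse than that of $Q_{s+1}$ by at most this oscillation plus twice the largest of $2^d$ fresh errors. That largest error has expectation $O(2^d\sigma_s)$.

The winner of $Q_{s_0}$ exceeds $f^*$ by at most the oscillation at level $s_0$ plus a term of expectation $O(A_J)$. For $d\ne4$, this follows from $|g-I_Jg|\le A_J/8$. For $d=4$, it follows from Lemma 4.1 after mapping the cell to the unit cube and multiplying values by $4^a$. The rescaled functions $g_k-I_ag_k$ meet the lemma's hypotheses. Indeed, after subtracting a tangent plane, both the rescaled $g_k$ and its multilinear interpolant satisfy the required bounds.

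Summing over $s$ gives error $O(A_J\sum_j2^{-|j-a|/8})=O(\varepsilon)$.

*Cost.* Level $s$ costs at most $C^d2^{ds}\,b(16^{J-s}2^{|s-a|/4})$ bits, and $4^J\le4d/\varepsilon$.

For $d\ge5$, we have $a=J$. The bound $b(q)\le q$ gives a geometric sum of order $C^d2^{dJ}$.

For $d\le4$, we have $16^\Lambda\asymp K_\varepsilon$. Levels $s<a$ exist only when $16^\Lambda\asymp K$, and they cost
$$O\Big(\sum_{s<a}2^{ds}K(1+a-s)\Big)=O(2^{da}16^\Lambda).$$
For $d\le3$, the remaining levels cost $O(2^{da}16^\Lambda\sum_{i\ge0}2^{(d-15/4)i})$. The total is $O(2^{dJ}K_\varepsilon^{1-d/4})$. For $d=4$, level $a$ and the $16^a$ applications of Lemma 4.1 cost $O(\Lambda16^J)$. □

## C THEOREM 4.4 PROOF

Scale so that $\delta=1$. Decrease $\mu$ to $1$ if it is larger, so that $\frac1{2\mu}=1-\gamma$. Put $\zeta=\gamma^2\varepsilon/(50d)$.

*Messages.* The clients take one-sided difference quotients at $c$, with common steps of length $\zeta$ pointing into the cube. Corresponding quotients of two clients differ by at most $2$. Modular rounding with step $\zeta$ therefore lets every client decode all quotients, at $O(\log(1/\zeta))$ bits each.

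Let $p_k$ be client $k$'s own vector of quotients minus the decoded average. Then $e_k:=p_k-\nabla h_k(c)$ satisfies $\|e_k\|\le2\sqrt d\,\zeta$. Each coordinate of $y_k$ is rounded within $[0,1]$ to accuracy $\zeta$. The total cost is $O(TKd\log(1/\zeta))$.

*Contraction.* Write $v=x^*-c$ and $u_k=y_k-c$, before rounding. Define
$$r_k(y)=h_k(y)-h_k(c)-\langle\nabla h_k(c),y-c\rangle.$$
Then $|r_k(y)|\le\frac12\|y-c\|^2$. Also $\sum_kr_k\equiv0$, because $\sum_kh_k\equiv0$. Comparing client $k$'s objective at $y_k$ and at $x^*$ gives
$$\tfrac\mu2\|u_k-v\|^2\le f(y_k)-f^*\le\tfrac14\|u_k\|^2+\tfrac14\|v\|^2+r_k(x^*)+\langle e_k,u_k-v\rangle.$$
The last term is at most $2d\zeta$. Multiply by $2/\mu$ and average over $k$. The terms $r_k(x^*)$ cancel. With $\bar u=\frac1K\sum_ku_k$, Jensen's inequality gives
$$\gamma(\|\bar u\|^2+\|v\|^2)\le2\langle\bar u,v\rangle+8d\zeta.$$
Consequently,
$$\|v-\gamma\bar u\|^2\le(1-\gamma^2)\|v\|^2+8d\zeta.$$
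Rounding the $y_k$ adds at most $2d\zeta$ to the left side. After $T$ rounds,
$$\|v\|^2\le de^{-\gamma^2T}+10d\zeta/\gamma^2\le0.45\,\varepsilon.$$

*Output.* With $u=\hat x-c$, the same comparison for the final search gives
$$f(\hat x)-f^*\le-\tfrac12\|u\|^2+\tfrac32\|v\|^2+\|e_1\|(\|u\|+\|v\|)\le2\|v\|^2+\|e_1\|^2\le\varepsilon.\qquad□$$

## D LEMMA 5.1 PROOF

Fix the protocol's randomness, and suppose that its transcript $\Pi$ has at most $N\le cn/\beta$ bits. Put $F=1+mU^2$. Let $X_i$ denote all inputs in cell $i$, and let $W_i=(\Pi,X_1,\dots,X_{i-1})$.

*Step 1 (posteriors are nearly products).* Fix all states. Let $\mathbf Q$ be the joint law of inputs and transcript, and let $\mathbf P$ be that law with every conditioning removed. Then $\mathrm{KL}(\mathbf Q\|\mathbf P)\le4n\eta^2$. Define
$$\tau_i=\mathbb E_{\mathbf Q}\,\mathrm{TV}\big(\mathbf Q(X_i\in\cdot\mid W_i),\,\mathbf P(X_i\in\cdot\mid W_i)\big),\qquad\iota_i=I_{\mathbf Q}(X_i;W_i).$$
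The chain rule, Pinsker's inequality and independence of the cells give
$$\frac1n\sum_i\tau_i\le2\eta,\qquad\sum_i\iota_i=I_{\mathbf Q}(X;\Pi)\le N.\tag{4}$$
The inputs that produce a given transcript form a product set over the players. Hence $\mathbf P(X_i\in\cdot\mid W_i)$ is a product over the players.

*Step 2 (one cell).* Fix $i$, the other states and $z$. Write $u=u_z$, and give cell $i$ the state $(\theta,0,z)$. Let $J_\theta$ be the law of $(X_i,W_i)$ when only the conditioning in cell $i$ is removed. Let $p_\theta$ be its $W_i$-marginal, and let $\nu_\theta(\cdot\mid w)$ be the product posterior from Step 1. Put
$$t_\theta(w)=\mathrm{TV}\big(J_\theta(\cdot\mid w),\nu_\theta(\cdot\mid w)\big),\qquad\kappa_\theta=\mathbb E_{p_\theta}t_\theta.$$
Removing this conditioning changes the joint law and its marginal by at most $2\eta^2$ each. So $\kappa_\theta\le\tau_i+4\eta^2$, with $\tau_i$ evaluated at the current states.

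Let $x_1,\dots,x_m$ be the first group's inputs in cell $i$. Define
$$S_\theta=\sum_{k\le m}\frac{u(x_k)}{1+\theta u(x_k)},\qquad s_\theta(w)=\mathbb E_{J_\theta}[S_\theta\mid w]=\partial_\theta\log p_\theta(w).$$
Let $a_k(w)=\mathbb E_{\nu_0}[u(x_k)\mid w]$ and $B=\mathbb E_{p_0}\sum_ka_k^2$. The law $\nu_\theta$ is obtained from $\nu_0$ by tilting each of its first $m$ factors by $1+\theta u$. Thus
$$\bar s_\theta(w):=\mathbb E_{\nu_\theta}[S_\theta\mid w]=\sum_k\frac{a_k}{1+\theta a_k},\qquad|\bar s_\theta-\bar s_0|\le2\sum_ka_k^2.\tag{5}$$

The variance of $S_\theta$ is at most $4F$, both under $J_\theta$ and under each $\nu_\theta(\cdot\mid w)$. If two laws on $\mathbb R$ are at total variation distance $t\le\frac12$, their means differ by at most $2\sqrt t$ times the sum of their standard deviations. To see this, compare each mean with that of their normalized common part and apply Cauchy–Schwarz. It follows that
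$$\mathbb E_{p_\theta}\big[|s_\theta-\bar s_\theta|\,\mathbf 1\{t_\theta\le\tfrac12\}\big]\lesssim\sqrt{F\kappa_\theta}.\tag{6}$$

Next, write a variance as half the mean squared difference of two independent copies. The centered fourth moment of $S_0$ under $\nu_0(\cdot\mid w)$ is $O(F^2)$, so Cauchy–Schwarz gives
$$\mathrm{Var}_{J_0}(S_0\mid w)\ge\mathrm{Var}_{\nu_0}(S_0\mid w)-CF\sqrt{t_0(w)}.$$
The first term on the right has $p_0$-mean at least $m\mathbb E_Pu^2-F\kappa_0-B$. Also $\mathrm{Var}_{J_0}S_0=m\mathbb E_Pu^2$. The law of total variance yields
$$\mathbb E_{p_0}s_0^2\le B+CF\sqrt{\kappa_0}.\tag{7}$$

Let $\Gamma(\theta)=\sum_w(p_\theta-p_0)^2/(p_\theta+p_0)$. Since $\sum_w\partial_\theta p_\theta=0$,
$$|\Gamma'(\theta)|=4\Big|\sum_w\frac{p_0^2\,p_\theta\,s_\theta}{(p_0+p_\theta)^2}\Big|\le4\sum_w\min\{p_0,p_\theta\}\,|s_\theta|.$$
The set where $t_0>\frac12$ or $t_\theta>\frac12$ has weight at most $2(\kappa_0+\kappa_\theta)$ in this sum. By Cauchy–Schwarz, it contributes $O(\sqrt{F(\kappa_0+\kappa_\theta)})$. On its complement, compare $s_\theta$ successively with $\bar s_\theta$, $\bar s_0$ and $s_0$, using (5)–(7). We obtain
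$$|\Gamma'(\theta)|\lesssim B+\sqrt B+\sqrt F\,(\kappa_0+\kappa_\theta)^{1/4}.\tag{8}$$

*Step 3 (averaging).* At $\theta=0$, none of the laws depends on $z$. In the definition of $B$, replace $p_0$ and $\nu_0$ by the marginal and posterior under $\mathbf Q$. This changes $B$ by $O(F(\tau_i+\eta))$. Now apply (1) to each player's posterior. Relative entropy with respect to a product measure is superadditive, so
$$\mathbb E_zB\le\beta(\iota_i+4\eta^2)+CF(\tau_i+\eta).$$

Average over uniform $i$, ordinary states in the other cells, $z$, and uniform $\theta$. The types $(0,0)$ and $(V,0)$ each have probability $\frac13$ in an ordinary cell. Hence (4) gives
$$\mathbb E(\kappa_0+\kappa_\theta)\lesssim\eta,\qquad\mathbb EB\lesssim\beta N/n+F\eta\lesssim c.$$
Integrating (8) gives $\mathbb E\Gamma(1)\lesssim c^{1/4}$.

Let $L_{\theta\theta'}$ be the transcript law when cell $i$ has state $(\theta,\theta',z)$ and all conditioning is present. Since $\mathrm{TV}(p_0,p_1)^2\le\Gamma(1)$, we have $\mathbb E\,\mathrm{TV}(L_{00},L_{10})\lesssim c^{1/8}$. By symmetry, the same holds for $L_{01}$.

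*Step 4 (cut and paste).* Given the states, the two groups are independent. Thus $L_{00}L_{11}=L_{10}L_{01}$ pointwise, and the two pairs have equal Hellinger distance. Therefore
$$\mathbb E\,\mathrm{TV}(L_{00},L_{11})\le\mathbb E\sqrt{2\,\mathrm{TV}(L_{10},L_{01})}\lesssim c^{1/16}.$$
When all cells are ordinary, a uniformly random $i$ is named with probability at most $1/n$. Under $L_{00}$, the average probability of naming $i$ is therefore at most $3/n$. The success probability is at most $3/n+O(c^{1/16})$, which is below $\frac12$ for small $c$. □

## E THEOREM 5.2 PROOF

Scale so that $\delta=2$. All losses below are 1-Lipschitz with 1-Lipschitz gradient. When $2m\le K$ players are used, each simulates $\lfloor K/(2m)\rfloor$ clients, and the remaining clients hold zero. Then $f$ is the players' average multiplied by a fixed number in $[\frac12,1]$. The first player simulates the leader.

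*Step 1 (every dimension).* Put $r^2=128\varepsilon$, and take a maximal $2r$-separated set $x_1,\dots,x_n$ in $\mathcal C$. Comparing volumes gives $n\ge(c'd/\varepsilon)^{d/2}$. The bumps
$$\psi_i(x)=\tfrac{r^2}8\big(1-\|x-x_i\|^2/r^2\big)_+^2$$
live on disjoint open balls and have 1-Lipschitz gradients. Each of two players turns its set $S\subset[n]$ into the loss $-\sum_{i\in S}\psi_i$.

If the sets share exactly one element, every point outside its ball has gap at least $r^2/32=4\varepsilon$. By Markov's inequality, the output identifies that element with probability at least $\frac34$. Announcing and checking it costs $O(\log n)$ bits. Unique disjointness gives a lower bound $\Omega(n)$. This settles $d\ge5$, and also $d\le4$ when $K_\varepsilon$ is bounded.

*Step 2 (reduction for $d\le4$).* Let $m=\min\{\lfloor K/2\rfloor,\lfloor c_0\varepsilon^{-2}\rfloor\}$ for a small constant $c_0$. By Step 1, we may assume that $m$ exceeds a large constant.

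We will construct $u_z$ and smooth functions $w_\xi$, $\xi\in\Xi$, supported inside the unit cube. They will satisfy $\|\nabla^2w_\xi\|\le1$ and $\mathbb E_Pw_\xi=0$. Moreover,
$$\Phi_z:=\mathbb E_P[u_z(\xi)w_\xi]$$
will have the same maximum $\lambda>0$ for every $z$. The event defining $Q_{\theta,z}$ is
$$\sup_x\Big|\frac1m\sum_kw_{\xi_k}(x)-\theta\Phi_z(x)\Big|\le\frac\lambda{10}.\tag{9}$$

Split $\mathcal C$ into $n=l^d$ cubes, where $l=\lfloor\sqrt{\lambda/(20\varepsilon)}\rfloor$. In both constructions $l$ exceeds any required constant when $c_0$ is small. A player with input $\xi$ in the cube with corner $o$ holds $-l^{-2}w_\xi(l(x-o))$ there.

By (9), the players' average is at least $-0.6\lambda/l^2$ on ordinary cubes. Its minimum on the planted cube is at most $-0.9\lambda/l^2$. An optimizer with error $\varepsilon$ therefore finds the planted cube with probability at least $\frac23$. Announcing it costs $\lceil\log_2n\rceil$ bits. Whenever Lemma 5.1 applies, the cost satisfies
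$$N\gtrsim(\lambda/\varepsilon)^{d/2}/\beta.\tag{10}$$

*Step 3 ($d\le3$).* Take $\Xi=\{\pm1\}$ and $w_\xi=\xi\psi$, for a fixed nonzero bump $\psi\ge0$ with Hessian norm at most 1. Let $u(\xi)=T\xi/\sqrt m$, where $T$ is a constant. Then $\lambda\asymp T/\sqrt m$ and $mU^2=T^2$. Pinsker's inequality gives (1) with $\beta=2T^2/m$.

By Hoeffding's inequality, (9) fails with probability at most $\eta^2=2e^{-T^2/200}$. Lemma 5.1 applies when $T$ is large, and (10) gives $N\gtrsim\varepsilon^{-d/2}m^{1-d/4}$.

*Step 4 ($d=4$).* Put $\lambda=m^{-1/4}$ and $\Lambda=\lfloor\frac1{16}\log_2m\rfloor$. Fix a nonzero smooth $\psi$, supported inside the unit cube, with $\int\psi=0$. For each cell $v$ of level $|v|<\Lambda$, let $\psi_v$ be its copy on $v$, with unchanged height. Let $\xi$ consist of one sign per cell. For a small constant $c_1$, set
$$w_\xi=\frac{c_1}{\sqrt\Lambda}\sum_v4^{-|v|}\chi_v\xi_v\psi_v.$$
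The switches $\chi_v\in\{0,1\}$ are defined from the root downward. We set $\chi_v=1$ exactly when the sum of the terms of the strict ancestors of $v$ has Hessian of Frobenius norm at most $\frac12$ at the center of $v$.

To bound the Hessian at a point, consider the deepest cell $v$ containing it with $\chi_v=1$. The ancestors' Hessian varies over $v$ by $O(c_1\sum_{j<|v|}2^{j-|v|})=O(c_1)$. The term of $v$ adds $O(c_1)$. Hence $\|\nabla^2w_\xi\|\le1$ for small $c_1$.

Under $P$, the variables $\chi_v\xi_v$ are martingale differences along each branch. The Hessian tested in the definition of $\chi_v$ therefore has mean square $O(c_1^2)$. It follows that $\pi_v:=P(\chi_v=1)\ge\frac12$.

The function $\sum_v\psi_v(z)^2$ is $O(\Lambda)$ and has integral $\Lambda\int\psi^2$. It exceeds half of this integral on a set $Z$ whose measure is bounded below. Take $z$ uniform on $Z$, and put
$$u_z(\xi)=\frac{b_z\lambda}{\sqrt\Lambda}\sum_v4^{|v|}\psi_v(z)\xi_v.$$
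Since $\chi_v$ does not depend on $\xi_v$, we have $\mathbb E_P[\xi_{v'}\chi_v\xi_v]=\pi_v\mathbf 1\{v=v'\}$. Thus
$$\Phi_z(x)=\frac{b_zc_1\lambda}\Lambda\sum_v\pi_v\psi_v(z)\psi_v(x).$$
As $\Phi_z(z)\gtrsim b_z\lambda$, we can choose $0<b_z\lesssim1$ so that $\max\Phi_z=\lambda$. Then $U\lesssim\lambda4^\Lambda\le m^{-1/8}$.

To verify (1), let $a_v=\mathbb E_\nu\xi_v$ and $F_j=\sum_{|v|=j}4^ja_v\psi_v$. Because $\psi$ is Lipschitz with mean zero,
$$|\langle F_j,F_{j'}\rangle|\lesssim2^{-|j-j'|}\Big(\sum_{|v|=j}a_v^2\Big)^{1/2}\Big(\sum_{|v|=j'}a_v^2\Big)^{1/2}.$$
Therefore $\int(\sum_jF_j)^2\lesssim\sum_va_v^2\le2\,\mathrm{KL}(\nu\|P)$. So (1) holds with $\beta\asymp\lambda^2/\Lambda$.

Finally, (9) holds if every empirical mean of $\chi_v\xi_v$ is within $c'\lambda$ of its expectation, for a small constant $c'$. Hoeffding's inequality and a union bound allow $\eta^2=2m\exp(-c''\sqrt m)$. Lemma 5.1 applies for large $m$, and (10) gives $N\gtrsim\Lambda/\varepsilon^2\asymp\varepsilon^{-2}\log K_\varepsilon$. □

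## F THEOREM 5.3 PROOF

Scale so that $\delta=1$. Increasing $\mu$ shrinks the class of instances, so assume $\frac13\le\mu<\frac12$. Fix $\eta\in(0,\frac12)$ with
$$(1-\eta)^3>2\mu(1+\eta).\tag{11}$$
Center the cube at the origin. Random sign vectors and Hoeffding's inequality give $n=2^{\Omega(\eta^2d)}$ points $x_i$ of norm $\frac12$, with $|\langle x_i,x_{i'}\rangle|\le\eta/4$ for $i\ne i'$. Let $\varphi$ be a smooth function that vanishes at these points and dominates the squared distance to them on the cube. A large multiple of $\prod_i\|x-x_i\|^2$ will do.

*The instance.* Split the clients as evenly as possible among $p=\min\{K,\lceil2/\eta\rceil\}$ players, with fractions $w_j$. Either all fractions are equal or $w_{\max}\le\eta$. In both cases $1-w_{\max}\ge(1-\eta)(1-w_{\min})$.

Player $j$, holding $S_j\subset[n]$, gives its clients the loss
$$F_j(x)=\frac{\operatorname{dist}(x,H_j)^2}{2(1-w_{\min})}+M\varphi(x),\qquad H_j=\operatorname{conv}\big(\{0\}\cup\{x_i:i\in S_j\}\big).$$

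*Dissimilarity.* Let $P_j$ be the projection onto $H_j$. Then
$$\nabla(F_j-f)=\frac1{1-w_{\min}}\sum_{l\ne j}w_l(P_l-P_j).$$
Each reflection $2P_j-\mathrm{Id}$ is nonexpansive, so $P_l-P_j$ is 1-Lipschitz. Its values have norm at most 1. Assumption 2.1 follows.

*Growth.* Suppose that all sets contain $i^*$ and are otherwise pairwise disjoint. Put $x^*=x_{i^*}$, so that $f(x^*)=0=f^*$. Given $x$, let $x_i$ be its nearest marked point, at distance $t$.

If $i=i^*$, then $f(x)\ge Mt^2\ge\frac\mu2t^2$ for $M\ge1$.

If $i\neq i^*$, players of total weight at least $1-w_{\max}$ do not hold $i$. For each of them, taking inner products with $x_i$ shows that $\operatorname{dist}(x_i,H_j)\ge(1-\eta)/2$. Hence
$$f(x)\ge\frac{1-\eta}2\Big(\frac{1-\eta}2-t\Big)_+^2+Mt^2,\qquad\frac\mu2\|x-x^*\|^2\le\frac\mu2\Big(\sqrt{\frac{1+\eta}2}+t\Big)^2.$$
By (11), the first bound exceeds the second on some interval $[0,t_0]$, even without the term $Mt^2$. For large $M$, that term handles $t\ge t_0$. Assumption 2.2 follows.

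*Reduction.* The marked points are at least $\frac12$ apart. Any output with gap below $\frac1{96}$ lies within $\frac14$ of $x^*$ and so identifies $i^*$. By Markov's inequality, a protocol with error at most $\frac1{400}$ achieves this with probability at least $\frac34$.

The players run the protocol for at most its worst-case cost $N$. They then announce the index found and check whether all of them hold it, using $\lceil\log_2n\rceil+p$ more bits. This solves unique disjointness. Hence $N+\lceil\log_2n\rceil+p=\Omega(n/p)$, and $N\ge2^{cd}$ for large $d$. □
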